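# WELZL'S ALGORITHM FOR BALLS: WHY IT FAILS, HOW OFTEN, AND HOW ONE MORE DIMENSION REPAIRS IT

Claude

*Autonomous unpublished manuscript*

Fischer and Gärtner discovered that Welzl's algorithm for the smallest enclosing ball of points can break down when the input consists of balls in $\mathbb{R}^d$. We locate the cause. Their version of the algorithm, aborted when a base case has no solution, never returns a wrong ball. It can only abort if the input balls, read as vectors (center, radius), affinely span $\mathbb{R}^{d+1}$. This covers both cases in which it was known to work: points, and balls with affinely independent centers.

Consequently, the unchanged algorithm solves *every* instance in $\mathbb{R}^d$ when it is run in $\mathbb{R}^{d+1}$. No perturbation is needed, and with a simple tie-breaking rule the expected time is linear for fixed $d$.

Without the extra dimension, for every fixed $d\ge2$, the worst-case success probability on $n$ balls is $\Theta(n^{-(d+1)})$, and the smallest inputs on which the algorithm can fail have exactly $d+3$ balls.

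We also show that the analogy with points has a limit: for signed balls, the unique sink orientations of Fischer and Gärtner can violate the Holt–Klee condition as badly as any unique sink orientation can.

## 1. Introduction

This paper is about the problem SEBB of computing the smallest ball that encloses $n$ given balls in $\mathbb{R}^d$, and about the simplest algorithm one might try on it. That algorithm is known to be incorrect. We ask what exactly goes wrong, how often, and how little has to be changed to make it right.

**Welzl's algorithm.** For points, Welzl [16], building on Seidel [13], gave a short recursion with linear expected running time in fixed dimension. Whenever a point is found outside the current ball, the problem is solved again with that point forced onto the boundary. Fischer and Gärtner [7] showed that the obvious adaptation to balls can get stuck on five circles in the plane. Using inversion and a nonconvex program, they also proved it correct for affinely independent centers. They note that independence can be arranged by a perturbed embedding into $\mathbb{R}^{n-1}$, but in that dimension the linear time bound is lost. Recently, Buchin, Krallmann and Staals [2] found that the recursion does not extend directly to disjoint convex polygons either.

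**Other exact algorithms.** In fixed dimension, SEBB is solved in linear time by prune-and-search [5, 12] and by the LP-type algorithm of Matoušek, Sharir and Welzl [11]. The latter needs a separate solver for up to $d+2$ balls, for which Fischer and Gärtner use enumeration or *unique sink orientations* [7, 15]; see also Fischer's thesis [6]. Simplex-type methods are due to Cavaleiro and Alizadeh [3] and to Dearing and Cawood [4].

**Our contribution.** We study the procedure of Ref. [7], which we restate in Sec. 2. We prove that it either *crashes*, by asking for a tangent ball that does not exist, or returns the right answer. A crash requires $d+2$ balls whose vectors (center, radius) are affinely independent (Theorem 3.6). In particular, the procedure is correct whenever these vectors lie in a hyperplane. It is also correct for all inputs of at most $d+2$ balls, so on the small cases of the LP-type algorithm it needs no independence assumption.

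The hyperplane condition can be had for free, by appending a zero coordinate to every center. Hence Welzl's algorithm does solve SEBB in expected linear time, provided it is run one dimension higher (Theorem 4.2). The price is that $d+2$ balls may be forced at a time instead of $d+1$, and for this recursion the price is unavoidable (Theorem 4.3). We do not improve the best known dependence on $d$.

In the original dimension the failure is severe. For $d\ge 2$, the worst-case success probability is, up to a factor depending on $d$, that of guessing $d+1$ specified balls at random (Theorem 5.1).

One might suspect from the repair that balls are combinatorially just points in a higher dimension. Section 6 shows that they are not: their unique sink orientations need not come from any P-matrix linear complementarity problem.

Two of our tools are old. Differences of squared containment constraints are linear, a fact exploited in Refs. [5, 7, 12] and closely related to Aurenhammer's lifting of additively weighted Voronoi diagrams [1]. The convexity step and the backwards analysis are those of Seidel and Welzl. What is new is that, until it crashes, Welzl's algorithm already solves a convex relaxation of its nonconvex subproblems.

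## 2. Basics

We identify the ball $B=B(c_B,\rho_B)\subseteq\mathbb{R}^d$, $\rho_B\ge0$, with the vector $(c_B,\rho_B)\in\mathbb{R}^{d+1}$. Affine independence of *balls* always refers to these vectors. We have $B\subseteq D$ if and only if
$$\|c_D-c_B\|\le\rho_D-\rho_B ,$$
and in case of equality we call $B$ and $D$ *tangent*. Points are balls of radius zero.

For a finite set $U$ of balls, $\mathrm{MB}(U)$ is the smallest ball containing them, the *miniball*; $\mathrm{MB}(\emptyset)$ is the empty set. A set $V$ is a *basis* if no proper subset has the same miniball. For $V\subseteq U$, let $\mathrm{MB}(U,V)$ be the set of smallest balls among those that contain all of $U$ and are tangent to all of $V$. This set may be empty or have several members. We put $\mathrm{MB}(\emptyset,\emptyset)=\{\emptyset\}$.

**Lemma 2.1** ([7], Lemmas 2.1–2.4). *Let $U$ be a finite nonempty set of balls.*

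*(i) $\mathrm{MB}(U)$ exists and is unique.*

*(ii) A ball $D$ tangent to all of $U$ equals $\mathrm{MB}(U)$ if and only if $c_D$ is in the convex hull of the centers of $U$.*

*(iii) If $B\in U$ is not tangent to $\mathrm{MB}(U)$, then $\mathrm{MB}(U\setminus\{B\})=\mathrm{MB}(U)$.*

*(iv) If $|U|\ge d+1$, some $d+1$ balls of $U$ have the same miniball as $U$.*

The procedure we study is the following.

```
procedure welzl(U,V)
begin
    if U = V then
        if MB(V,V) = ∅ then crash
        else return any member of MB(V,V)
    else
        choose B ∈ U\V uniformly at random
        D := welzl(U\{B},V)
        if B ⊆ D then return D
        else return welzl(U,V ∪ {B})
end welzl
```

A *run on $T$* is an execution of $\mathsf{welzl}(T,\emptyset)$, and a crash aborts the whole run. The balls in $V$ are *forced*. We refer to $\mathsf{welzl}(U,V\cup\{B\})$ as the *second call*.

It is sometimes convenient to unroll the first recursive call. A call $(U,V)$ then puts $U\setminus V$ in uniformly random order, evaluates the base case $(V,V)$, and scans the order. If a ball $B$ with set of predecessors $S$ is not contained in the current ball, the current ball is replaced by the result of the call $(S\cup V\cup\{B\},V\cup\{B\})$, which makes fresh random choices.

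## 3. Relaxed tangency

The balls tangent to a given ball do not form a convex set, and this is why $\mathrm{MB}(U,V)$ behaves badly. In this section we replace tangency by a weaker, convex condition and show that the algorithm cannot tell the difference until it crashes.

### 3.1. *Powers*

The *power* of $X=(c,\rho)\in\mathbb{R}^{d+1}$ with respect to a ball $B$ is
$$\pi_B(X)=\|c-c_B\|^2-(\rho-\rho_B)^2 .$$
The balls containing $B$ form a closed convex cone $K_B\subseteq\mathbb{R}^{d+1}$ with apex $B$. On $K_B$ we have $\pi_B\le0$, with equality exactly on the boundary, which consists of the balls tangent to $B$.

For two balls $A,B$, the function
$$\pi_B(X)-\pi_A(X)=-2(c_B-c_A)^Tc+2(\rho_B-\rho_A)\rho+\text{const}\tag{1}$$
is affine, and its linear part is the image of $B-A$ under a linear isomorphism. For $V\neq\emptyset$, let $F(V)$ be the set of all $X$ at which the powers $\pi_A$, $A\in V$, agree. Equation (1) has two consequences.

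- If $V$ is affinely independent, $F(V)$ is a flat of dimension $d+2-|V|$.
- If $A\in V$ and $B\in\operatorname{aff}(V)$, then $\pi_B-\pi_A$ is constant on $F(V)$.

**Lemma 3.1.** *Let $A\not\subseteq B$ and $X\in K_A$. Then $B\subseteq X$ if and only if $\pi_B(X)\le0$.*

**Proof.** The inequality $\pi_B(X)\le0$ says that $B\subseteq X$ or $X\subseteq B$. The latter would imply $A\subseteq B$. □

**Definition 3.2.** For $V\subseteq U\ne\emptyset$, let $R(U,V)$ be the set of balls $X$ that contain all balls of $U$ and satisfy
$$\pi_A(X)\ge\pi_B(X)\qquad\text{for all }A\in V,\ B\in U.\tag{2}$$
Its members of smallest radius are called *optimal*, and $r(U,V)$ denotes this radius ($\infty$ if the set is empty).

So we ask the forced balls to have the largest power, but we do not ask this power to be zero. The set $R(U,V)$ is closed and convex, and it shrinks when $U$ or $V$ grows. Its members of radius at most a given number form a compact set, so optimal balls exist if $R(U,V)\ne\emptyset$. It includes every ball that contains $U$ and is tangent to $V$. The only optimal ball in $R(U,\emptyset)$ is $\mathrm{MB}(U)$.

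The next lemma replaces Welzl's Lemma, which is false for balls ([7], Dilemma 3.2).

**Lemma 3.3.** *Let $A\in V\subseteq U$ and $B\in U\setminus V$, with $A\not\subseteq B$ and $R(U,V)\ne\emptyset$. Let $D$ be optimal in $R(U\setminus\{B\},V)$ and tangent to all of $V$.*

*(i) If $B\subseteq D$, then $D$ is optimal in $R(U,V)$.*

*(ii) If $B\not\subseteq D$, then $B\notin\operatorname{aff}(V)$ and $r(U,V\cup\{B\})=r(U,V)$.*

**Proof.** (i) We have $D\in R(U,V)\subseteq R(U\setminus\{B\},V)$.

(ii) Let $X$ be optimal in $R(U,V)$ and put $f=\pi_B-\pi_A$. Then $f(X)\le0$, while $f(D)>0$ by Lemma 3.1 and $\pi_A(D)=0$. Both $X$ and $D$ lie in $F(V)$, so $f$ is not constant there, and $B\notin\operatorname{aff}(V)$.

Let $Y$ be the point of the segment $XD$ with $f(Y)=0$. By convexity, $Y\in R(U\setminus\{B\},V)$. Since $\pi_B(Y)=\pi_A(Y)\le0$, Lemma 3.1 gives $B\subseteq Y$, hence $Y\in R(U,V\cup\{B\})$. From $\rho_D\le\rho_X$ we get $\rho_Y\le\rho_X$. Thus $r(U,V\cup\{B\})\le r(U,V)$, and the reverse inequality is trivial. □

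In the base case, the relaxation is exact unless $F(V)$ is a single point.

**Lemma 3.4.** *Let $V\ne\emptyset$ be affinely independent, with $R(V,V)\ne\emptyset$. Then every member of $\mathrm{MB}(V,V)$ is optimal in $R(V,V)$. If $|V|\le d+1$, then $\mathrm{MB}(V,V)\neq\emptyset$.*

**Proof.** We have $R(V,V)=F(V)\cap\bigcap_{A\in V}K_A$. For $|V|=d+2$ this is a single point, and the claim is clear.

Otherwise $F(V)$ contains a line through an optimal ball. Follow this line in a direction in which the radius does not increase. By compactness there is a last point $Y$ in $R(V,V)$. It is optimal and lies on the boundary of some cone $K_A$. So the common power at $Y$ is zero, and $Y$ is tangent to all of $V$. Both claims follow. □

### 3.2. *What the algorithm computes*

Call a pair $V\subseteq U\ne\emptyset$ *regular* if $V=\emptyset$, or if the following hold: $V$ is affinely independent, $R(U,V)\ne\emptyset$, and some $A\in V$ is contained in no other ball of $U$.

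**Lemma 3.5.** *Let $(U,V)$ be regular. Whatever choices $\mathsf{welzl}(U,V)$ makes,*

*(i) all its recursive calls other than $(\emptyset,\emptyset)$ are regular;*

*(ii) if it makes a second call $(U,V\cup\{B\})$, then $r(U,V\cup\{B\})=r(U,V)$;*

*(iii) if it returns, the result is optimal in $R(U,V)$ and tangent to all of $V$.*

**Proof.** We use induction on $|U\setminus V|$. The case $U=V$ is Lemma 3.4. Otherwise the first call $(U\setminus\{B\},V)$ is regular or equal to $(\emptyset,\emptyset)$. If it crashes, induction gives (i) and there is nothing more to show. So let it return $D$.

Suppose $V=\emptyset$. Then $D=\mathrm{MB}(U\setminus\{B\})$ by induction, and $B\subseteq D$ implies $D=\mathrm{MB}(U)$. If $B\not\subseteq D$, then $B$ is tangent to $\mathrm{MB}(U)$ by Lemma 2.1(iii), so $r(U,\{B\})=r(U,\emptyset)$. Moreover, $B$ lies in no other ball of $U$, since all of these lie in $D$. Hence $(U,\{B\})$ is regular.

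Suppose $V\ne\emptyset$. By induction, Lemma 3.3 applies. If $B\subseteq D$, it gives (iii). If $B\not\subseteq D$, it gives (ii) and the regularity of $(U,V\cup\{B\})$.

In either case, induction applies to the second call, if there is one. Its result is optimal in $R(U,V\cup\{B\})\subseteq R(U,V)$, and by (ii) also in $R(U,V)$. □

**Theorem 3.6.** *Let $T$ be a finite set of balls in $\mathbb{R}^d$, and consider any run on $T$.*

*(i) If the run does not crash, it returns $\mathrm{MB}(T)$.*

*(ii) The forced balls are always affinely independent, and a crash can only occur when $d+2$ balls are forced. In particular, there is no crash if $T$ lies in a hyperplane of $\mathbb{R}^{d+1}$.*

*(iii) There is no crash if $|T|\le d+2$.*

**Proof.** Parts (i) and (ii) follow from Lemmas 3.4 and 3.5.

For (iii), a crash would have to occur in the call $(T,T)$. This call is reached from $(T,\emptyset)$ through second calls only, so $r(T,T)=r(T,\emptyset)$ by Lemma 3.5(ii). It follows that $\mathrm{MB}(T)\in R(T,T)$. Some ball of $T$ is tangent to $\mathrm{MB}(T)$, and since the powers agree, all of them are. Thus $\mathrm{MB}(T,T)\ne\emptyset$. □

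Points lie in the hyperplane $\rho=0$. Balls with affinely independent centers number at most $d+1$, so they lie in a hyperplane too. Part (ii) thus contains the correctness results of both Welzl [16] and Fischer and Gärtner [7]. Part (i) shows that the oversized outputs mentioned in Ref. [7] can only come from departing from the procedure, for example by carrying on after an undefined base case.

## 4. One more dimension

For a ball $B=B(c,\rho)$ in $\mathbb{R}^d$, let $\hat B=B((c,0),\rho)$ be the ball in $\mathbb{R}^{d+1}$ with the same center and radius. By uniqueness and mirror symmetry, the miniball of $\hat T=\{\hat B\mid B\in T\}$ is centered in $\mathbb{R}^d\times\{0\}$, so it is the lifted copy of $\mathrm{MB}(T)$. We write balls of $\mathbb{R}^{d+1}$ as $(c,h,\rho)$, where $h$ is the new coordinate of the center.

The power of $(c,h,\rho)$ with respect to $\hat B$ is $\pi_B(c,\rho)+h^2$. This gives the relaxation a geometric meaning: a member of $R(U,V)$ with common power $-h^2$ becomes truly tangent once its center is raised to height $h$.

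### 4.1. *The base case*

Correctness will hold for any choice from $\mathrm{MB}(\hat V,\hat V)$, but for the running time we fix one. Let $\prec$ be the lexicographic order that compares $\rho$ first, then $h$, then the coordinates of $c$.

**Lemma 4.1.** *Let $(\hat V,\hat V)$ be regular. The $\prec$-least member of $R(\hat V,\hat V)$ belongs to $\mathrm{MB}(\hat V,\hat V)$. Its values $c$, $h^2$ and $\rho$ can be computed with $\mathcal{O}(d^3)$ arithmetic operations and at most one square root.*

**Proof.** Let $A\in V$ be contained in no other ball of $V$. Subtracting the vector $A$ from all vectors changes no power, so we use coordinates in which $A=0$. By (1) and Lemma 3.1, $R(\hat V,\hat V)$ is then given by $\rho\ge0$, $\|c\|^2+h^2\le\rho^2$ and
$$2c_B^Tc-2\rho_B\rho=\|c_B\|^2-\rho_B^2,\qquad B\in V\setminus\{A\}.\tag{3}$$
In its $\prec$-least member, $\rho$ is the least number for which (3) has a solution with $\|c\|\le\rho$, the vector $c$ is the minimum-norm solution for this $\rho$, and $h=-\sqrt{\rho^2-\|c\|^2}$. This ball is tangent to $\hat A$ and hence to all of $\hat V$.

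If the vectors $c_B$ in (3) are linearly independent, the minimum-norm solution $c(\rho)$ is an affine function of $\rho$. Then $\rho$ is the least nonnegative root of $\|c(\rho)\|^2=\rho^2$, and $h=0$. Otherwise, take a dependency $\sum\mu_Bc_B=0$. Since $V$ is affinely independent, $\sum\mu_B\rho_B\ne0$, and the corresponding combination of the equations (3) determines $\rho$. □

The center therefore leaves $\mathbb{R}^d$ only when the forced centers are affinely dependent, and then the base case is linear. The containment test needs $h^2$ but not $h$. For rational input it amounts to finding signs of numbers $\alpha+\beta\sqrt\gamma$ with $\alpha,\beta,\gamma$ rational, so rational arithmetic suffices, as in Ref. [7].

### 4.2. *Correctness and running time*

**Theorem 4.2.** *Let $T$ be any set of $n$ balls in $\mathbb{R}^d$. Every run on $\hat T$ returns the lifted copy of $\mathrm{MB}(T)$ and forces at most $d+2$ balls at a time. With the base case of Lemma 4.1, the expected number of containment tests is at most $e\,(d+2)!\,n$, and the expected time is $\mathcal{O}(n)$ for fixed $d$.*

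**Proof.** The set $\hat T$ lies in the hyperplane $h=0$ of $\mathbb{R}^{d+2}$, which contains at most $d+2$ affinely independent vectors. So the first statement is Theorem 3.6 in dimension $d+1$.

For the rest we drop the hats and write $\operatorname{opt}(U,V)$ for the $\prec$-least member of $R(U,V)$. Every regular call returns $\operatorname{opt}(U,V)$. Indeed, the induction of Lemma 3.5 goes through with $\prec$ in place of the radius, because in Lemma 3.3 the relation $D\preceq X$ implies $Y\preceq X$. So the choice of $B$ leads to a second call exactly if $B$ is *critical*, meaning $\operatorname{opt}(U\setminus\{B\},V)\ne\operatorname{opt}(U,V)$.

We claim that at most $d+2-|V|$ balls are critical. For $V=\emptyset$ this follows from Lemma 2.1(iv) in $\mathbb{R}^d$. For $V\ne\emptyset$, let $A\in V$ be as in the definition of regularity, and let $B_1,\dots,B_k$ be critical. Put
$$X=\operatorname{opt}(U,V)=\operatorname{opt}(U,V\cup\{B_1\}),\qquad D_i=\operatorname{opt}(U\setminus\{B_i\},V)\prec X .$$
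For $i>1$, the function $\pi_{B_1}-\pi_A$ is positive at $D_1$ and nonpositive at $D_i$. As in Lemma 3.3, its zero $Y$ on the segment $D_1D_i$ lies in $R(U\setminus\{B_i\},V\cup\{B_1\})$. Since $Y\prec X$, the balls $B_2,\dots,B_k$ are still critical for $(U,V\cup\{B_1\})$. The algorithm can therefore force $B_1,\dots,B_k$ in turn, whence $|V|+k\le d+2$.

Let $t_j(m)$ be the largest expected number of tests in a regular call with $|V|=d+2-j$ and $|U\setminus V|=m$. Then $t_j(0)=0$, $t_0(m)\le m$, and
$$t_j(m)\le t_j(m-1)+1+\frac jm\,t_{j-1}(m-1).$$
By induction, $t_j(m)\le m\,j!\sum_{i=0}^j1/i!\le e\,j!\,m$. The number of base cases exceeds the number of tests by at most one. □

Since no second call happens once $d+2$ balls are forced, the base case may be invoked as soon as $|V|=d+2$. This is Welzl's original stopping rule in dimension $d+1$.

### 4.3. *The smallest bad inputs*

The following example shows that Theorem 3.6(iii) is sharp, and that the recursion cannot make do with $d+1$ forced balls, although no basis is larger than that.

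**Theorem 4.3.** *For every $d\ge2$ there is a set $T$ of one proper ball and $d+2$ points in $\mathbb{R}^d$ with the following properties.*

*(i) Some run on $T$ crashes.*

*(ii) Suppose the base case of $\mathsf{welzl}$, and nothing else, is changed so that the procedure solves all instances, the value for a basis $V$ still being $\mathrm{MB}(V)$. Then some run on $T$ forces $d+2$ balls.*

**Proof.** Let $u_0,\dots,u_d$ be unit vectors with $u_i^Tu_k=-1/d$ for $i\neq k$. Put $A=B(0,1)$ and $p_i=\lambda u_i$, where $1<\lambda<2$, and let $S=\{A,p_0,\dots,p_d\}$.

We claim that for $\lambda$ close to $1$, every $V$ with $A\in V\subsetneq S$ is a basis whose miniball contains no point of $S\setminus V$. This is clear for $V=\{A\}$. Otherwise let $w$ be the unit vector in the direction of the sum of the points in $V$. For $p_i\in V$, the product $u_i^Tw$ has a common value $\gamma>0$, and for $p_i\notin V$ it is negative. The ball
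$$B(tw,1+t),\qquad t=\frac{\lambda^2-1}{2(1+\lambda\gamma)},$$
is tangent to all of $V$ and misses the other points. The points of $V$ have centroid $\lambda\gamma w$, and $0<t<\lambda\gamma$ for $\lambda$ close to $1$. So $tw$ is in the relative interior of the simplex spanned by the centers of $V$, and Lemma 2.1(ii) proves the claim.

By induction on $|U\setminus V|$, a call with $A\in V\subseteq U\subsetneq S$ now returns $\mathrm{MB}(U)$, and only evaluates base cases that are bases. Hence every call $(S,V)$ with $A\in V\ne S$ makes a second call, and $(S,\{A\})$ always leads to $(S,S)$. There the original procedure crashes: the only sphere through all $p_i$ bounds $B(0,\lambda)$, which is not tangent to $A$.

It remains to provoke the call $(S,\{A\})$. Let $T=S\cup\{z\}$, with $z=Mu_0$ and $M$ large. The ball with center $su_0$, $s=(M^2-\lambda^2)/(2M+2\lambda/d)$, and radius $M-s$ has $z,p_1,\dots,p_d$ on its boundary and contains $p_0$. By Lemma 2.1(ii) it is $\mathrm{MB}(T\setminus\{A\})$. As $2s-M\to-\lambda/d>-1$ for $M\to\infty$, it misses the point $-u_0\in A$. A run that first chooses $A$ therefore calls $(T,\{A\})$. If it chooses $z$ there, it calls $(S,\{A\})$. □

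## 5. The success probability

By Theorem 3.6(i), one could stay in $\mathbb{R}^d$ and restart after each crash. In the worst case, this needs as many attempts as guessing a basis.

**Theorem 5.1.** *Let $d\ge2$ and $n\ge d+1$. On every set of $n$ balls in $\mathbb{R}^d$, $\mathsf{welzl}$ succeeds with probability at least $1/\binom n{d+1}$. On some such set it succeeds with probability at most $C_d\,n^{-(d+1)}$, where $C_d$ depends only on $d$. Both bounds hold for any rule of choosing from $\mathrm{MB}(V,V)$.*

For the upper bound we build an input on which a typical call with two forced balls crashes with constant probability. The two outer levels of the recursion then amplify this.

### 5.1. *The input*

With $u_0,\dots,u_d$ as above, we start from the *main* balls $A_i=B(u_i,1)$. They form a basis with miniball $B(0,2)$.

For each pair $i<j$, write $u_i=o+Lw$ and $u_j=o-Lw$ with $\|w\|=1$ and $L>0$. Let $\nu_1,\dots,\nu_d$ be unit vectors forming a regular simplex in $w^\perp$ centered at the origin. The *decoys* of the pair are the $d$ points
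$$u_i+w+\delta\nu_k,\qquad k=1,\dots,d .$$
Since $d\ge2$, we have $w\ne u_i$ and so $\|u_i+w\|<2$. We fix $\delta>0$ so small that all decoys lie in the interior of $B(0,2)$.

The main balls and the decoys are our $N=d+1+d\binom{d+1}2$ *colors*. A ball *has color $P$* if it is concentric with $P$ and its radius is in $[\rho_P,\rho_P+\eta]$. For small $\delta$, different colors have different centers.

**Lemma 5.2.** *The following hold if $\eta>0$ is small enough.*

*(i) If a finite set $S$ of colored balls includes all main colors, then $\mathrm{MB}(S)$ is tangent to the largest ball of each main color in $S$.*

*(ii) Let $V$ consist of two balls of colors $A_i$ and $A_j$, and let $U$ consist of $V$ and one ball of each decoy color of this pair. If the call $(U,V)$ occurs in a run, it crashes.*

**Proof.** (i) By uniqueness and compactness, the miniball of $d+1$ balls depends continuously on them. For small $\eta$, the largest balls of the main colors therefore form a basis whose miniball contains all balls of decoy colors. This miniball is $\mathrm{MB}(S)$, and Lemma 2.1(iii) gives tangency.

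(ii) First let $\eta=0$, and consider the linear program of minimizing $\rho$ subject to (2) alone. Write $c=o+\tau w+y$ with $y\perp w$. The equation $\pi_{A_i}=\pi_{A_j}$ says that $\tau=0$. Given this, the constraint for the $k$-th decoy is
$$\|y-\delta\nu_k\|^2+(L+1)^2-\rho^2\le\|y\|^2+L^2-(\rho-1)^2,$$
which simplifies to
$$\rho\ge\rho_0-\delta\,\nu_k^Ty,\qquad\rho_0=L+1+\delta^2/2 .$$
Averaging over $k$ shows that the unique optimum is $(o,\rho_0)$. There all $d+2$ powers equal $L^2-(L+\delta^2/2)^2<0$, and $\rho_0$ exceeds all radii. So the optimum is interior to all cones $K_B$, $B\in U$.

At this optimum, the $d+1$ constraints have linearly independent normals, and the $d$ inequalities have positive multipliers. These properties persist under small changes of the radii. For small $\eta$, the program thus still has a unique optimum, interior to all the cones. This is the only optimal ball in $R(U,V)$, and it is not tangent to $V$. By Lemma 3.5(iii), the call cannot return. □

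### 5.2. *Counting records*

Call a nonempty set $S$ of colored balls *$\beta$-balanced* if every color occurs at least $\beta|S|$ times. In an ordering of $S$, a ball is a *record* if it is larger than all earlier balls of its color.

**Lemma 5.3.** *Order a $\beta$-balanced set uniformly at random, and let $\kappa\ge1$ be minimal such that all prefixes of length at least $\kappa$ are $(\beta/2)$-balanced.*

*(i) For each $s>0$, the expectation of $(\kappa+1)^s$ is bounded in terms of $s$, $\beta$ and $N$.*

*(ii) Given the sequence of colors, which determines $\kappa$, the $j$-th ball of a color is a record with probability $1/j$, and all these events are independent.*

**Proof.** (i) By Hoeffding's inequality for sampling without replacement [10], the prefix of length $k$ fails to be $(\beta/2)$-balanced with probability at most $N\exp(-\beta^2k/2)$. So $\kappa$ has an exponential tail.

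(ii) The orders within the colors are independent and uniform. In a uniform order, the ranks of the $j$-th element among the first $j$ are independent and uniform. □

**Proof of Theorem 5.1.** By Lemma 2.1(iv), with probability at least $1/\binom n{d+1}$ the first $d+1$ balls of the outermost order have the same miniball as the input. The call on them then succeeds by Theorem 3.6, and its result contains all later balls. This is the lower bound.

For the upper bound we may assume $n\ge N$. Let $T$ consist of $n$ distinct colored balls, at least $m=\lfloor n/N\rfloor$ of each color. It is $\beta$-balanced for $\beta=1/(2N)$. We consider three kinds of calls occurring in a run on $T$.

*Two forced balls.* Consider a call $(S\cup V,V)$, where $V$ consists of two balls of different main colors and $S$ is $(\beta/4)$-balanced. With probability at least $\theta:=(\beta/4)^d$, the first $d$ balls in the order of $S$ have the $d$ decoy colors of this pair. The call then crashes by Lemma 5.2(ii).

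*One forced ball.* Consider a call $(S\cup\{A\},\{A\})$, where $S$ is $(\beta/2)$-balanced, and $A$ has a main color and is larger than all balls of this color in $S$. Fix another main color, occurring $m'\ge\beta|S|/2$ times in $S$, and apply Lemma 5.3 to $S$.

Suppose the $j$-th ball $B$ of that color is a record, with $j>\kappa$. Its predecessors form a $(\beta/4)$-balanced set $S'$. By Lemma 5.2(i), $\mathrm{MB}(S'\cup\{A\})$ is tangent to $A$, so it is the only optimal ball in $R(S'\cup\{A\},\{A\})$. If the scan reaches $B$, this is therefore the current ball. It is tangent to the previous record of the color of $B$, so it does not contain $B$.

Each such record thus causes a call of the first kind, with fresh random choices. Given the sequence of colors, our call survives with probability at most
$$\prod_{\kappa<j\le m'}\Bigl(1-\frac\theta j\Bigr)\le\Bigl(\frac{\kappa+1}{m'+1}\Bigr)^{\theta}.$$
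By Lemma 5.3(i), it survives with probability at most $C|S|^{-\theta}$, where $C$ depends only on $d$.

*No forced ball.* Now apply Lemma 5.3 to $T$. Suppose the $j$-th ball of a main color is a record, with $j>\kappa$. If the scan reaches it, the current ball is the miniball of its predecessors, and by Lemma 5.2(i) this ball does not contain it. So it causes a call of the second kind, which survives with probability at most $q_j=\min\{1,C(j-1)^{-\theta}\}$.

There are $d+1$ main colors. Given the sequence of colors, the run therefore succeeds with probability at most
$$\prod_{\kappa<j\le m}\Bigl(1-\frac{1-q_j}{j}\Bigr)^{d+1}\le\exp\Bigl((d+1)\sum_{j\ge2}\frac{q_j}j\Bigr)\Bigl(\frac{\kappa+1}{m+1}\Bigr)^{d+1}.$$
The series converges and $m+1>n/N$. Taking expectations with Lemma 5.3(i) completes the proof. □

## 6. The unique sink orientation

For Welzl's algorithm, balls behave like points in one more dimension. We close by showing that in another respect they do not behave like points in any dimension.

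A *unique sink orientation* (USO) of the $n$-cube is an orientation of its edges in which every face has exactly one sink. Reversing all edges gives a USO again, so every face also has exactly one source [15]. A nondegenerate P-matrix linear complementarity problem induces a USO [14]. Such a USO satisfies the *Holt–Klee condition*: there are $n$ internally disjoint directed paths from the source to the sink ([9], Corollary 4.4; see also Ref. [8]).

Fischer and Gärtner ([7], Sec. 6.1) attach a USO to every set $T$ of $n$ *signed* balls (radii may be negative) that have linearly independent centers and do not contain the origin. It is defined through the centers $d_B$ and signed radii $\sigma_B$ of the inverted balls. Any linearly independent vectors $d_B$ and numbers $|\sigma_B|<\|d_B\|$ arise in this way.

For $\emptyset\ne J\subseteq T$, let $(v_J,\alpha_J)$ lexicographically minimize $(v^Tv,\alpha)$ subject to $v^Tv\ge1$ and $v^Td_B+\alpha=\sigma_B$ for $B\in J$. The edge between $J$ and $J\cup\{B\}$ points to the larger set if and only if
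$$J=\emptyset\qquad\text{or}\qquad v_J^Td_B+\alpha_J<\sigma_B .\tag{4}$$

For points, all $\sigma_B$ vanish. Let $G$ be the Gram matrix of the $d_B$, and let $x$ be supported on $J$ with $(Gx)_B=1$ for $B\in J$. Then $v_J=-\alpha_J\sum x_Bd_B$ with $\alpha_J<0$, and (4) reads $(Gx)_B<1$. This is the orientation of a linear complementarity problem with the positive definite matrix $G$. So points in general position yield $n$ disjoint paths.

**Theorem 6.1.** *For every $n\ge3$ there are $n$ signed balls in $\mathbb{R}^n$ whose USO has two edges such that every directed path from the source to the sink uses one of them. In particular, this USO is not isomorphic to that of any nondegenerate P-matrix linear complementarity problem.*

**Proof.** Put $m=n-1$. Take balls $B_1,\dots,B_m$ with $d_{B_i}=e_i$ and $\sigma_{B_i}=0$, and a ball $Z$ with
$$d_Z=(-1,\dots,-1,2),\qquad\sigma_Z=-\sqrt{m+2+1/(2m)} .$$
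These data are admissible, as $\|d_Z\|^2=m+4$.

If $J$ consists of $j\ge1$ of the $B_i$, then $v_J=j^{-1/2}\sum_{B_i\in J}e_i$ and $\alpha_J=-j^{-1/2}$. By (4), all edges from $J$ to sets $J\cup\{B_i\}$ are outgoing. The edge to $J\cup\{Z\}$ is outgoing if and only if $\sqrt j+1/\sqrt j>-\sigma_Z$, that is, if and only if
$$j+1/j>m+1/(2m).$$
This holds exactly for $j=m$. So every vertex without $Z$ has an outgoing edge, and the sink contains $Z$. The source is $\emptyset$, and the only edges leading into the facet of sets containing $Z$ start at $\emptyset$ and at $\{B_1,\dots,B_m\}$. □

The number two is best possible: every USO of dimension at least two has two internally disjoint paths from its source $s$ to its sink $t$. If $s$ and $t$ are adjacent, such paths exist in any 2-face containing both. Otherwise, by Menger's Theorem, it suffices to bypass any given vertex $x\ne s,t$.

Choose a vertex $y$ that agrees with $s$ in a coordinate where $x$ does not, and likewise for $t$. The faces spanned by $s,y$ and by $y,t$ both avoid $x$. In any face, every vertex is reachable from the source and can reach the sink, as an induction over facets shows. So these two faces contain a path from $s$ through $y$ to $t$.

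We do not know whether a relaxation like that of Sec. 3, with a bounded number of forced objects, exists for the smallest enclosing disk of convex polygons [2].
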